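# A Short Proof of a Corrected Guarantee for the Minimum Hub Cover Problem on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yelbay, Birbil, Bülbül and Jamil state that a decomposition algorithm approximates the minimum hub cover of a planar graph within a factor of $(k+1)/k$. We show that the statement is false for the algorithm as they describe it: its ratio is unbounded for every $k\ge1$. We then obtain the ratio $(k+1)/k$, for every planar graph and every $k\ge1$, with a modified algorithm that splits the edges into disjoint groups instead of splitting the graph into overlapping subgraphs. The proof of the ratio is a single chain of inequalities and relies on no earlier theorem. The modified algorithm runs in time $2^{O(k)}n$ on $n$ vertices. Its subproblems span $2k+2$ levels of the embedding, where the original ones span $k+1$.

*Keywords:* approximation algorithm, minimum hub cover problem, planar graph decomposition, shifting technique

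## 1. Introduction

The *minimum hub cover (MHC)* problem arises in query processing over graph databases, where a small set of hubs in the query graph narrows the search for a matching subgraph (Jamil, 2011; Yelbay et al., 2013). It differs from vertex cover in that a vertex also covers the edges joining two of its neighbors. The center of a wheel, for instance, covers the whole wheel.

**Definition 1.** Let $G=(V,E)$ be a finite simple graph, and let $N[u]$ consist of $u$ and its neighbors. A vertex $w$ *covers* the edge $uv$ if $w\in N[u]\cap N[v]$. A set of vertices covers $F\subseteq E$ if each edge of $F$ is covered by one of its members. A *hub cover* is a set that covers $E$, and $\tau(G)$ is the smallest size of a hub cover.

Yelbay et al. (2016) study this problem on planar graphs. Their main result, Proposition 3.1, asserts a ratio of $(k+1)/k$ for an algorithm that finds a minimum hub cover in each of several overlapping subgraphs. The proof needs an optimal hub cover of $G$, restricted to such a subgraph, to be a hub cover of that subgraph. This fails when the subgraph contains the rim of a wheel but not its center, and the proposition fails with it. The ratio can therefore be proved only after the algorithm is changed.

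This paper contributes the following: (i) a modified algorithm with ratio $(k+1)/k$ on all planar graphs, with a proof a few lines long (Theorem 3.1); (ii) a running time of $2^{O(k)}n$ for it (Proposition 3.2); (iii) connected planar graphs on which the original algorithm has unbounded ratio (Proposition 4.1); (iv) examples showing that our analysis is tight when ties are broken arbitrarily (Proposition 4.2).

We recover the ratio in full, but not two other features of the original. Our subproblems are twice as deep, and we do not obtain the base $8$ in the time bound $O(n8^k)$ reported there. Our descriptions and numbering refer to the preprint of Yelbay et al. (2016), which we have not compared with the journal version.

## 2. Review of Related Literature

For graphs without isolated vertices, $\tau(G)$ is the neighbourhood number of Sampathkumar and Neeralagi (1985). The method of cutting a planar graph along its levels and trying every offset is due to Baker (1994).

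The closest earlier proofs are those of Grohe (2003) for vertex cover and dominating set. He sums over all offsets and counts the windows of levels that contain a given vertex. For dominating set, he requires only the interior of each window to be dominated. Both ideas are used below. Marzban and Gu (2013) showed that Baker's framework, applied to dominating set as originally suggested, has unbounded ratio, and they repaired it to obtain $1+2/k$. Our counterexample and repair are the analogues for hub cover. We know of no earlier correction for this problem.

The existence of an approximation scheme for planar MHC also follows from the theorem of Dawar et al. (2006) on first-order definable problems; see also Dvořák (2020). Their proof rests on a version of Gaifman's locality theorem, which is replaced here by the one-line inequality (2). Compared with the argument of Yelbay et al. (2016), ours needs no sets of boundary vertices, no choice of a boundary that meets the optimum rarely, and no separate treatment of the first and last pieces. The averaging step itself is not new.

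## 3. Approximating MHC on Planar Graphs

We first describe the subproblems and then prove the ratio. Published results enter only in Section 3.3, where we bound the running time.

### 3.1. Problem Formulation

MHC is the integer program

$$
\min\sum_{w\in V}x_w \quad\text{subject to}\quad \sum_{w\in N[u]\cap N[v]}x_w\ge1\quad(uv\in E),\qquad x\in\{0,1\}^V. \tag{1}
$$

Each of our subproblems keeps some of the constraints of (1) and drops the others. Passing to an induced subgraph does something different: it also removes variables from constraints that remain, and this can raise the optimum.

### 3.2. The Algorithm and Its Performance Guarantee

As in Yelbay et al. (2016), the input is a plane graph $G$ together with its levels. The *level* $\ell(v)$ is the round in which $v$ disappears when we repeatedly delete all vertices on the exterior face. Once a vertex is deleted, its remaining neighbors lie on the exterior face. Hence the levels of adjacent vertices differ by at most one.

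Give each edge the level $\ell(uv)=\min\{\ell(u),\ell(v)\}$. A vertex that covers an edge is equal or adjacent to both of its ends, so

$$
w\text{ covers }e\quad\Longrightarrow\quad|\ell(w)-\ell(e)|\le1. \tag{2}
$$

Fix an integer $p\ge1$. For $t\in\mathbb Z$, let $E_t$ be the set of edges whose level is one of $t,\dots,t+p-1$.

> **Algorithm A**
>
> 1. For each $t$, find a smallest set $X_t\subseteq V$ that covers $E_t$. (If $E_t$ is empty, then $X_t=\emptyset$.)
> 2. For $i=1,\dots,p$, let $Y_i$ be the union of the sets $X_t$ with $t\equiv i\pmod p$.
> 3. Return a smallest $Y_i$.

**Theorem 3.1.** *For every plane graph $G$ and every $p\ge1$, Algorithm A returns a hub cover of size at most $\frac{p+2}{p}\,\tau(G)$. In particular, for every $k\ge1$, the choice $p=2k$ gives the ratio $(k+1)/k$.*

*Proof.* The sets $E_t$ with $t\equiv i\pmod p$ partition $E$, so each $Y_i$ is a hub cover. Let $C$ be a minimum hub cover, and let $W_t$ be the set of vertices of levels $t-1,\dots,t+p$. By (2), $C\cap W_t$ covers $E_t$. Each vertex belongs to exactly $p+2$ of the sets $W_t$. Therefore

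$$
p\,\min_i|Y_i|\;\le\;\sum_{i=1}^p|Y_i|\;\le\;\sum_t|X_t|\;\le\;\sum_t|C\cap W_t|\;=\;(p+2)\,|C|. \qquad\square \tag{3}
$$

By (2), the subproblem for $E_t$ involves only the $p+2$ levels of $W_t$. For $p=2k$ these are $2k+2$ levels. If subproblems of $k+1$ levels are required and $k\ge2$, the choice $p=k-1$ gives the ratio $(k+1)/(k-1)$.

### 3.3. Computational Considerations

Inequality (3) bounds the average size of the sets $Y_i$. Computing just one $Y_i$, with $i$ chosen uniformly at random, therefore achieves the same ratio in expectation. This gives a guarantee for the corrected form of the random-offset heuristic of Yelbay et al. (2016).

The subproblems are independent and can be passed to an integer programming solver. For a worst-case time bound we use three published results.

- (a) A subgraph induced by $m$ consecutive levels is $m$-outerplanar, and so has treewidth at most $3m-1$ (Baker, 1994; Bodlaender, 1998).
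- (b) A minimum dominating set of a graph with $h$ vertices and treewidth at most $q$ can be found in time $2^{O(q)}h$. One computes a tree decomposition of width at most $5q+4$ (Bodlaender et al., 2016) and runs the dynamic program of Alber et al. (2002) on it.
- (c) The triangles of a planar graph can be listed in linear time (Chiba and Nishizeki, 1985).

**Proposition 3.2.** *On a plane graph with $n$ vertices, Algorithm A can be implemented in time $2^{O(p)}n$.*

*Proof.* Fix $t$ with $E_t\ne\emptyset$. By (2), every vertex that covers an edge of $E_t$ lies in $W_t$. Form a graph $D$ on $W_t\cup E_t\cup\{z,z'\}$, where $z$ and $z'$ are new. Join each $e\in E_t$ to the vertices that cover it, and join $z$ to $z'$ and to all of $W_t$. The graph $D$ has $O(|W_t|)$ vertices, and by (c) it can be built from $G[W_t]$ in linear time.

If $X\subseteq W_t$ covers $E_t$, then $X\cup\{z\}$ dominates $D$. Conversely, a dominating set of $D$ contains $z$ or $z'$. Discard these, and replace each member of $E_t$ in the set by one of its ends. The result covers $E_t$ and is smaller by at least one. Thus a minimum dominating set of $D$ yields a valid choice of $X_t$.

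By (a), $G[W_t]$ has a tree decomposition whose bags have size at most $b=3(p+2)$. To each bag add $z$, $z'$, and every edge of $E_t$ with both ends in the bag. The bags containing an edge $uv$ form a subtree, namely the intersection of the subtrees for $u$ and $v$. If $w$ covers $uv$, then $\{u,v,w\}$ is a clique and lies in some bag, so that bag now contains both $w$ and $uv$. We have therefore obtained a tree decomposition of $D$. By planarity, its bags have size at most $b+3b+2$.

Now (b) finds $X_t$ in time $2^{O(p)}|W_t|$, and $\sum_t|W_t|=(p+2)n$. $\square$

With $p=2k$ the time is $2^{O(k)}n$. It remains polynomial for $k=\lceil c\log n\rceil$ with $c$ constant.

## 4. Worst-Case Instances

For each $i=1,\dots,k$, Algorithm 1 of Yelbay et al. (2016) forms the *pieces* induced by levels $jk+i,\dots,(j+1)k+i$, for $j=0,1,\dots$. It finds a minimum hub cover of each piece and takes their union as the $i$th *candidate*. It then returns the smallest candidate. We call this the *original algorithm*. The figures of that paper also include shorter pieces at the two ends. Our examples use only full pieces, so they apply with or without the shorter ones.

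**Proposition 4.1.** *For all $k\ge1$ and $M\ge2$, there is a connected plane graph $G$ with $\tau(G)<6k$ on which every candidate of the original algorithm has at least $M$ vertices, however ties are broken.*

*Proof.* Draw disjoint nested triangles $T_1,\dots,T_{2k}$, with $T_1$ outermost. For each $i=1,\dots,k$, draw a wheel in a small disk between $T_{k+i-1}$ and $T_{k+i}$, with its center inside a rim $R_i$ of length $2M$. Then $T_r$ has level $r$, the rim $R_i$ has level $k+i$, and its center has level $k+i+1$.

This graph has $3k$ components, each covered by one vertex. Connect them with $3k-1$ noncrossing edges, one from each $T_r$ with $r<2k$ to $T_{r+1}$ and one from each $R_i$ to $T_{k+i}$. These edges are bridges, so they create no triangle and change no level. One more vertex per bridge gives $\tau(G)\le6k-1$.

The $i$th candidate contains a hub cover of the piece with levels $i,\dots,k+i$. This piece contains $R_i$ but not its center, so no edge of $R_i$ lies in a triangle of the piece. Each vertex of the piece therefore covers at most two of the $2M$ rim edges, and at least $M$ vertices are needed. $\square$

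One might instead read the original algorithm as covering the edges of each piece by a smallest set of vertices from all of $G$. Call this the *relaxed algorithm*. The next example shows that this reading does not give $(k+1)/k$ either, if any optimal solution of a subproblem may be chosen. It also shows that Theorem 3.1 is tight.

**Proposition 4.2.** *Let $m\ge1$. With unfavorable tie-breaking, there are plane graphs on which the ratio of Algorithm A with $p=m$, and that of the relaxed algorithm with $k=m$, exceed any given number below $(m+2)/m$.*

*Proof.* Let $Q$ consist of a triangle $abc$, a triangle $vxy$ inside it, an edge $ss'$ inside $vxy$, and edges from $v$ to $a,b,c,s,s'$. The vertex $v$ covers all of $Q$. Draw nested triangles $T_1,\dots,T_{3m+2}$. For each $r=m+1,\dots,2m$, place $M$ copies of $Q$ side by side between $T_{r-1}$ and $T_r$. In such a copy, $a,b,c$ have level $r$, the vertices $v,x,y$ have level $r+1$, and $s,s'$ have level $r+2$. The resulting graph has $\tau\le mM+3m+2$.

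A subproblem that contains an edge of a copy needs exactly one vertex of that copy. Break ties by choosing $a$ if it suffices, otherwise $s$ if it suffices, and otherwise $v$. Fix an offset $i$, and read congruences modulo $m$.

- In both algorithms, $v$ is chosen in every copy. Indeed, some subproblem contains both $xy$ and another edge that rules out any different choice under our rule; in fact $xy$ alone does so, since neither $a$ nor $s$ covers it.
- In both algorithms, $s$ is chosen in the $M$ copies with $r+2\equiv i$. The subproblem that starts at level $r+2$ contains only the edge $ss'$ of such a copy.
- In Algorithm A, $a$ is chosen in the $M$ copies with $r+1\equiv i$. The group of edges that ends at level $r$ contains only the six edges on $a,b,c,v$ of such a copy. In the relaxed algorithm, $a$ is chosen in the $M$ copies with $r\equiv i$, because the piece that ends at level $r$ contains only their triangles $abc$.

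Every candidate of either algorithm thus has at least $(m+2)M$ vertices. Letting $M\to\infty$ proves the claim. $\square$

## 5. Conclusion

Planar MHC can be approximated within $(k+1)/k$ in time $2^{O(k)}n$, although not by solving MHC on the overlapping induced subgraphs proposed by Yelbay et al. (2016). Once the constraints are divided into groups and each constraint is kept whole, the ratio follows from (2) and one count.

Proposition 4.2 shows that a sharper analysis of Algorithm A cannot remove the doubling of the depth. It does not exclude other algorithms, and we leave open whether the ratio $(k+1)/k$ can be reached with subproblems of only $k+1$ levels.
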